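# A one-sweep proof of convergence for the regularized Gauss-Seidel method in generalized potential games

Claude

*Autonomous unpublished manuscript*

**Abstract** Facchinei, Piccialli and Sciandrone proved that every cluster point of the regularized Gauss-Seidel method, with a fixed positive parameter, is a Nash equilibrium of a generalized potential game with continuous costs, inner-semicontinuous feasible sets and convex player problems. We give a short proof that examines a single sweep of the method. It needs neither subgradients nor a proof that the steps tend to zero. Under the same assumptions it shows more: every feasible point that is not an equilibrium has a neighborhood that the iterates visit at most once. The argument also recovers their theorem for solvable nonconvex subproblems, which concerns the iterations at which an adaptive parameter is reduced.

**Keywords** Generalized Nash equilibrium problem · Generalized potential game · Gauss-Seidel method · Regularization

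## 1 Introduction

This paper concerns the convergence of a decomposition method for the Generalized Nash Equilibrium Problem (GNEP). Player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and faces the problem

$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad x^\nu\in X_\nu(x^{-\nu}).\tag{1}$$

A point is *feasible* if it satisfies all $N$ constraints. It is a *Nash equilibrium* if each of its blocks solves the corresponding problem (1). We write

$$S_\nu(x)=\{(y^\nu,x^{-\nu}) : y^\nu\in X_\nu(x^{-\nu})\}$$

for the set of points that player $\nu$ can reach from $x$. In this notation the method of Facchinei, Piccialli and Sciandrone [2], run without a stopping test, reads as follows.

> **Algorithm 1** Regularized Gauss-Seidel method
>
> (S.0): Take a feasible $x_0$ and let $k:=0$.
>
> (S.1): Select $\tau_k\ge0$ and let $x_{k,1}:=x_k$.
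>
> (S.2): For $\nu=1,\dots,N$, let $x_{k,\nu+1}$ be a global solution of
> $$\min_y\ \theta_\nu(y)+\tau_k\|y-x_{k,\nu}\|^2\quad\text{s.t.}\quad y\in S_\nu(x_{k,\nu}).\tag{2}$$
>
> (S.3): Let $x_{k+1}:=x_{k,N+1}$, increase $k$ by one and return to (S.1).

We call the passage from $x_{k,\nu}$ to $x_{k,\nu+1}$ a *move*. Its *length* is $\|x_{k,\nu+1}-x_{k,\nu}\|$ and its *gain* is $\theta_\nu(x_{k,\nu})-\theta_\nu(x_{k,\nu+1})$. The $N$ moves leading from $x_k$ to $x_{k+1}$ form a *sweep*.

The main theorem of [2], Theorem 4.3, treats generalized potential games with continuous costs, inner-semicontinuous feasible sets and convex player problems. It states that, for constant $\tau_k>0$, all cluster points of $\{x_k\}$ are equilibria. It builds on work of Grippo and Sciandrone [3], and related results are known both for a common objective function [9, 11] and for games [1, 4, 6]. The usual argument first shows that the steps vanish and then passes to the limit in the subproblems.

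Our proof replaces these two stages by one observation. Suppose that a sweep starts near a point at which some player can improve. *Either some move is long, and then its gain must cover the regularization term, or all moves are short, and then that player can still improve when its turn comes.* In both cases the potential drops by a fixed amount, so the iterates can never come back. The last inference is the classical principle of locally uniform descent of Polak [7]; see also Zangwill [12]. Our contribution is its direct verification for Algorithm 1 through this alternative.

Section 2 states the assumptions and Sect. 3 compares our argument with earlier ones. Section 4 proves the main theorem. Sections 5 and 6 cover the other two convergence theorems of [2]. None of the proofs relies on a cited result.

## 2 Generalized potential games

The following definition, from [2], extends the potential games of Monderer and Shapley [5].

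**Definition 2.1** A GNEP is a *Generalized Potential Game* (GPG) if the following two conditions hold.

(a) There are closed sets $X\subseteq\mathbb R^n$ and $D_\nu\subseteq\mathbb R^{n_\nu}$ such that $F:=X\cap\prod_\nu D_\nu$ is nonempty and
$$X_\nu(x^{-\nu})=\{x^\nu\in D_\nu:(x^\nu,x^{-\nu})\in X\}\quad\text{for all }\nu.$$

(b) There are a continuous $P:\mathbb R^n\to\mathbb R$ and a forcing function $\sigma:\mathbb R_+\to\mathbb R_+$ such that, for all $\nu$, $x\in F$ and $y\in S_\nu(x)$,
$$\theta_\nu(x)>\theta_\nu(y)\quad\Longrightarrow\quad P(x)-P(y)\ge\sigma\big(\theta_\nu(x)-\theta_\nu(y)\big).$$
Here *forcing* means that $\sigma(t_j)\to0$ implies $t_j\to0$.

By (a), the feasible points form the closed set $F$, and for $x\in F$ we have
$$S_\nu(x)=\{y\in F:y^{-\nu}=x^{-\nu}\}.$$
In particular $x\in S_\nu(x)\subseteq F$. Hence all points generated by Algorithm 1, and all their cluster points, are feasible.

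The forcing property says that $c(\eta):=\inf_{t\ge\eta}\sigma(t)$ is positive for every $\eta>0$. Thus (b) gives:

$$\text{a move with gain at least }\eta>0\text{ lowers }P\text{ by at least }c(\eta)>0.\tag{3}$$

We shall refer to the following assumptions, each made for all $\nu$.

**A1** The function $\theta_\nu$ is continuous on $F$.

**A2** If $\bar x\in F$ and $\bar y\in S_\nu(\bar x)$, then $\operatorname{dist}(\bar y,S_\nu(x))\to0$ as $x\to\bar x$ in $F$.

**A3** For each $x\in F$, the set $S_\nu(x)$ is convex and $\theta_\nu$ is convex on it.

Condition (b) and A1–A3 are the hypotheses of [2], except that we impose them only at feasible points. In particular, A2 follows from the inner-semicontinuity of $X_\nu(\cdot)$ relative to its domain, because
$$\operatorname{dist}(\bar y,S_\nu(x))^2=\operatorname{dist}(\bar y^\nu,X_\nu(x^{-\nu}))^2+\|x^{-\nu}-\bar x^{-\nu}\|^2 .$$
The set $F$ may be unbounded and nonconvex, and $P$ may be unbounded below.

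## 3 Discussion and examples

This section explains what the new proof saves. It is not used later.

### 3.1 Earlier proofs pass through vanishing steps

The proof of [2, Theorem 4.3] establishes in turn that

1. the values of $P$ converge;
2. the gains tend to zero;
3. the lengths of the moves tend to zero;
4. along a subsequence, all the intermediate points $x_{k,\nu}$ tend to the given cluster point;
5. the optimality conditions for (2) pass to the limit.

The last step uses a closedness property of Clarke's partial generalized gradients [2, Proposition 4.2]. That proposition assumes local Lipschitz continuity in all variables, which A1–A3 do not imply. An example on $\mathbb R^2$ is $\theta_1=u^2+\sqrt{|v|}$, $\theta_2=v^2$, $P=u^2+v^2$.

It is known that subgradients can be avoided by passing to the limit in an inequality between objective values. This is done for a common objective in [9, 11], and for games with $\tau_k\to0$ in [2, Theorem 5.2], [6, Lemma 3.6] and [1]. The shortest proof of the main theorem that we can assemble from these sources keeps steps 1–4 and performs step 5 in this way. It then removes the regularization term from the limit problem by convexity.

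We keep the standard descent inequality behind step 3 and the standard convexity estimate, and we dispense with the chain of limits 1–5. Assumptions A1–A3 are applied once, to the game near a fixed point, before the algorithm enters. No subsequence is extracted, and no sequence has to be shown to converge.

### 3.2 Without regularization a long move may gain almost nothing

The alternative in Sect. 1 also shows why regularization is needed. In the variant of Powell's example [8] given in [2, Sect. 3.1], three players minimize
$$P(u,v,z)=-uv-vz-uz+(|u|-1)_+^2+(|v|-1)_+^2+(|z|-1)_+^2$$
over $[-10,10]^3$, with $\tau_k=0$.

The point $(-1,1,-1)$ is a cluster point of a run, although player 2 can improve there. Player 1, however, moves first, and jumps almost to $(1,1,-1)$, where player 2 can no longer improve. Since $P=1$ at both points, these jumps have length close to 2 and arbitrarily small gain. A fixed positive parameter rules out such moves.

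## 4 The case of convex subproblems

For $x,y\in F$ put
$$b_\nu^\tau(x,y)=\theta_\nu(x)-\theta_\nu(y)-\tau\|y-x\|^2 .$$
For $y\in S_\nu(x)$ this is the net benefit to player $\nu$ of going from $x$ to $y$. It is a summand of the regularized Nikaido-Isoda function, and the convexity estimate that opens the proof below is familiar in that setting [10].

By (2), a move $x\to x^+$ of player $\nu$ with parameter $\tau$ maximizes $b^\tau_\nu(x,\cdot)$ over $S_\nu(x)$. Its gain equals $b^\tau_\nu(x,x^+)+\tau\|x^+-x\|^2$, and $b_\nu^\tau(x,x)=0$. Therefore, with or without convexity,

$$\text{gain}\ge\tau\|x^+-x\|^2\qquad\text{and}\qquad\text{gain}\ge b^\tau_\nu(x,y)\quad\text{for all }y\in S_\nu(x).\tag{4}$$

For $\tau>0$, every move of positive length thus has positive gain. By (3), *no move increases $P$*.

Under A1 and A3, with $\tau_k>0$, the algorithm is well defined, since (2) minimizes a continuous strongly convex function over a nonempty closed convex set.

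**Theorem 4.1** *Consider a GPG satisfying A1–A3, and let $\tau_k=\tau>0$ for all $k$. Every feasible point $\bar x$ that is not a Nash equilibrium has a neighborhood $U$ such that, in any run of Algorithm 1, $x_k\in U$ for at most one $k$. In particular, every cluster point of $\{x_k\}$ is a Nash equilibrium.*

*Proof* Choose $\nu$ and $z\in S_\nu(\bar x)$ with $\theta_\nu(z)<\theta_\nu(\bar x)$. By A3, for a small enough $t\in(0,1]$ the point $\bar y=\bar x+t(z-\bar x)$ lies in $S_\nu(\bar x)$ and satisfies
$$b^\tau_\nu(\bar x,\bar y)\ \ge\ t\,\big(\theta_\nu(\bar x)-\theta_\nu(z)\big)-\tau t^2\|z-\bar x\|^2\ >\ 0 .$$
By A1, $b^\tau_\nu$ exceeds some $\varepsilon>0$ near $(\bar x,\bar y)$ in $F\times F$. So by A2 there is $r>0$ such that

$$\text{every }x\in F\text{ with }\|x-\bar x\|\le Nr\text{ has a }y\in S_\nu(x)\text{ with }b^\tau_\nu(x,y)\ge\varepsilon.\tag{5}$$

Consider a sweep with $\|x_k-\bar x\|<r$. If one of its moves is longer than $r$, that move gains at least $\tau r^2$, by (4). Otherwise player $\nu$ moves from a point within $Nr$ of $\bar x$ and gains at least $\varepsilon$, by (4) and (5). Let $\delta=c(\min\{\tau r^2,\varepsilon\})>0$. Since no move increases $P$, in both cases (3) gives

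$$P(x_l)\le P(x_k)-\delta\qquad\text{for all }l>k.\tag{6}$$

Any two values of $P$ on the open neighborhood

$$U=\{x:\ \|x-\bar x\|<r,\ \ |P(x)-P(\bar x)|<\delta/2\}\tag{7}$$

of $\bar x$ differ by less than $\delta$. By (6), $x_k\in U$ for at most one $k$. The last assertion follows, because a cluster point is feasible and each of its neighborhoods is visited infinitely often. ∎

This proves [2, Theorem 4.3] in full. The following remarks are supplements.

*Remark 4.1* As in [2, Remark 4.1], the parameter may depend on the player and on the iteration, provided that it stays in an interval $[\tau',\tau'']\subset(0,\infty)$. Since $b_\nu^\tau$ is nonincreasing in $\tau$, it suffices to obtain (5) for $\tau''$ and to replace $\tau r^2$ by $\tau'r^2$.

*Remark 4.2* Under the assumptions of Theorem 4.1, a compact set $C\subseteq F$ containing no equilibrium is covered by finitely many of the neighborhoods $U$. Hence the number of indices $k$ with $x_k\in C$ has a bound that is independent of the starting point.

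*Remark 4.3* Theorem 4.1 remains true without a forcing function. Suppose only that $P$ is continuous and that $\theta_\mu(y)<\theta_\mu(x)$ implies $P(y)<P(x)$, for all $\mu$, $x\in F$ and $y\in S_\mu(x)$. It is still true that no move increases $P$, so we only need a substitute for $\delta$.

In the first alternative of the proof, take the earliest move longer than $r$. In both alternatives we then have a move $x\to x^+$ of some player $\mu$ with $\|x-\bar x\|\le Nr$ and gain at least $\eta=\min\{\tau r^2,\varepsilon\}$. Let $M$ bound $|\theta_1|,\dots,|\theta_N|$ on the feasible points within $Nr+1$ of $\bar x$. If the move has length $s>1$, then A3 and (4) give
$$2M\ \ge\ \theta_\mu(x)-\theta_\mu\big(x+(x^+-x)/s\big)\ \ge\ \text{gain}/s\ \ge\ \tau s .$$
So its length is at most $R=\max\{1,2M/\tau\}$, and $(x,x^+)$ belongs to the compact set
$$\bigcup_\mu\big\{(x,y)\in F\times F:\ y^{-\mu}=x^{-\mu},\ \|x-\bar x\|\le Nr,\ \|y-x\|\le R,\ \theta_\mu(x)-\theta_\mu(y)\ge\eta\big\}.$$
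On this set $P(x)-P(y)$ is continuous and positive. It therefore has a positive lower bound, which serves as $\delta$.

## 5 The case of nonconvex subproblems

In the proof of Theorem 4.1, convexity served only to make the net benefit positive, by shortening the deviation. Without convexity, a small parameter has the same effect. Following [2], we take $\tau_0>0$ and

$$\tau_{k+1}=\max\{\min\{\tau_k,s_k\},\ 0.1\,\tau_k\},\tag{8}$$

where $s_k$ is the length of the longest move of sweep $k$. The parameters are positive and nonincreasing, and they are reduced at the iterations
$$K=\{k:\tau_{k+1}<\tau_k\}=\{k:s_k<\tau_k\}.$$
Solvability of the subproblems must now be assumed.

**A4** Every subproblem (2) encountered by the algorithm has a solution.

The next statement combines Lemma 5.1 and Theorem 5.2 of [2].

**Theorem 5.1** *Consider a GPG satisfying A1, A2 and A4, and run Algorithm 1 with $\tau_0>0$ and rule (8). If $\{x_k\}$ has a cluster point, then $\tau_k\to0$, the set $K$ is infinite, and every cluster point of $\{x_k\}_{k\in K}$ is a Nash equilibrium.*

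*Proof* Suppose that $\tau_k\downarrow\tau_*>0$. For large $k$ we have $0.1\,\tau_k<\tau_*\le\tau_{k+1}$, so (8) forces $s_k\ge\tau_*$. By (3) and (4), each such sweep lowers $P$ by at least $c(\tau_*^3)$. Then $P(x_k)\to-\infty$, which contradicts the continuity of $P$ at the cluster point. Hence $\tau_k\to0$. Since every $\tau_k$ is positive, $K$ is infinite.

Let $\bar x\in F$ not be an equilibrium, and choose $\nu$ and $\bar y\in S_\nu(\bar x)$ with $\theta_\nu(\bar y)<\theta_\nu(\bar x)$. Fix $\tau>0$ so small that $b^\tau_\nu(\bar x,\bar y)>0$. As before, A1 and A2 give $\varepsilon,r>0$ satisfying (5).

For all large $k\in K$ we have $s_k<\tau_k\le\min\{\tau,r\}$. If such a sweep starts within $r$ of $\bar x$, then player $\nu$ moves from a point within $Nr$ of $\bar x$. Since $b_\nu^{\tau_k}\ge b_\nu^\tau$, this move gains at least $\varepsilon$, and (6) holds with $\delta=c(\varepsilon)$. The set (7) therefore contains $x_k$ for at most one of these indices, so $\bar x$ is not a cluster point of $\{x_k\}_{k\in K}$. ∎

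As in [2], the conclusion concerns only cluster points along $K$.

## 6 The case of two players without regularization

For completeness we include [2, Theorem 6.1]. Here the proof is that of [2], condensed by the present notation. Condition (b) is replaced by the following.

(b′) There is a continuous $P:\mathbb R^n\to\mathbb R$ such that, for all $\nu$, $x\in F$ and $y\in S_\nu(x)$,
$$\theta_\nu(y)\le\theta_\nu(x)\ \Rightarrow\ P(y)\le P(x),\qquad\theta_\nu(y)<\theta_\nu(x)\ \Rightarrow\ P(y)<P(x).$$

**Theorem 6.1** *Let $N=2$, assume (a), (b′), A2 and A4, and run Algorithm 1 with $\tau_k=0$ for all $k$. Then every cluster point $\bar x$ of $\{x_k\}$ is a Nash equilibrium.*

*Proof* By (b′), a move of player $\nu$ from $x$ minimizes $P$ over $S_\nu(x)$. Thus no move increases $P$, and by continuity $P\ge P(\bar x)$ at every point generated.

For $k\ge1$, the point $x_k$ minimizes $P$ over $S_2(x_k)$, and $x_{k,2}$ minimizes $P$ over $S_1(x_k)$. Hence $P\ge P(\bar x)$ on $S_1(x_k)\cup S_2(x_k)$. Letting $x_k\to\bar x$ along a subsequence, we conclude from A2 and the continuity of $P$ that $P\ge P(\bar x)$ on $S_1(\bar x)\cup S_2(\bar x)$. By the second implication in (b′), neither player can improve at $\bar x$. ∎
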